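\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}
\usepackage[top=3cm,bottom=2cm]{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\Wo}{\overset{\circ}{W}{}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Critical H\"older Exponent in Time is $1/4$ for $W_2^{1,1}$ Solvability of Multidimensional Anisotropic Stefan-type Problems}
\author{Claude}
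\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multiphase Stefan-type problem is considered in a bounded Lipschitz domain, with zero boundary data and anisotropic conductivities $a_i(x,t)$ that are Lipschitz in $x$. Abdulla and Cosgrove solved it, and an associated optimal control problem, in the class $W_2^{1,1}$ when the $a_i$ have an integrable time derivative. It is proved that in dimension $d\ge2$ the critical H\"older exponent in time is $1/4$. For every modulus of continuity that is not $O(h^{1/4})$, a two-phase problem without a $W_2^{1,1}$ solution is constructed. Its initial temperature is smooth, its source is zero, and its only nonconstant coefficient is a function of $t$ with that modulus. Conversely, for every exponent above $1/4$ and initial data of finite energy, there is a unique $W_2^{1,1}$ solution, and an optimal control exists. The exponent $1/4$ itself is left open.
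\end{abstract}

{\bf Key words}: Stefan problem, singular PDE, anisotropic conductivity, energy estimate, non-autonomous maximal regularity, counterexample, optimal control.

{\bf AMS subject classifications}: 35R35, 35K20, 35B65, 35R05, 49J20, 80A22

\section{Introduction}

\subsection{Singular PDE and Optimal Control Problem}

Fix a bounded Lipschitz domain $\Omega\subset\R^d$ and $T>0$, and put $D=\Omega\times(0,T)$, $S=\partial\Omega\times(0,T)$. We study the problem
\begin{equation}\label{PDE}
\frac{\partial\beta(v)}{\partial t}-\cL v-f\ni0\ \text{ in }D,\qquad v(\cdot,0)=\Phi,\qquad v|_S=0,
\end{equation}
where
\[
\beta(y)=\beta_0(y)+\sum_{j=1}^m\nu_jH(y-v^j),\qquad
\cL v=\sum_{i=1}^d(a_iv_{x_i}+b_iv)_{x_i}-\sum_{i=1}^dc_iv_{x_i}-rv .
\]
Here $H$ is the Heaviside graph, with $H(0)=[0,1]$, and $\beta_0$ is Lipschitz with $\beta_0'\ge\bar b>0$. The numbers $v^1<\dots<v^m$ are the transition temperatures and $\nu_j>0$ are the latent heats. Given $R>0$ and $\Gamma\in L_2(\Omega)$, \emph{Problem $\mathcal I$} is to minimize
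\[
\mathscr J(f)=\|v(\cdot,T;f)-\Gamma\|^2_{L_2(\Omega)}\quad\text{over}\quad
\mathscr F^R=\{f:\ \|f\|_{L_\infty(D)}\le R\}.
\]

The formulation \eqref{PDE} of the Stefan problem goes back to \cite{Oleinik,Kamin,LSU}. A basic feature of the theory for $\cL=\Delta$ is that $v_t\in L_2$, although the enthalpy $\beta(v)$ jumps. See \cite{KM} for a local version, and \cite{PV}, where this property is part of the definition of a solution. Abdulla and Poggi \cite{AP} based their treatment of Problem $\mathcal I$ on a discrete form of this estimate. Abdulla and Cosgrove \cite{AC} extended it to general $\cL$ under the assumption
\begin{equation}\label{ACtime}
\partial a_i/\partial t\in L_1(0,T;L_\infty(\Omega)).
\end{equation}
The goal of this paper is to find how far \eqref{ACtime} can be relaxed.

For linear equations the corresponding question is Lions' maximal regularity problem. If the coefficients are merely measurable in $x$, a H\"older exponent above $1/2$ in time is sufficient \cite{OS,HO}. The exponent $1/2$ is not, by examples of Fackler \cite{Fackler} for abstract forms and of Niebel \cite{Niebel} for differential operators. Exponents above $1/4$ are known to suffice for time-dependent Robin conditions \cite{AM,Ouhabaz}. These results do not decide our question, for two reasons:
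\begin{itemize}
\item The positive results rest on linear representation formulas, which are not available for \eqref{PDE}.
\item The example in \cite{Niebel} needs fast oscillation of the coefficient in $x$, whereas the coefficients in \cite{AC} are uniformly Lipschitz in $x$. For the linear equation $v_t=\sum a_i(t)v_{x_ix_i}+f$ in a box, expansion in sines gives $v_t\in L_2$ with no time regularity at all.
\end{itemize}
We show that a phase transition creates an obstruction even for coefficients independent of $x$, because the free boundary can supply the spatial oscillation. To our knowledge, neither such an example nor an $L_2$ estimate of $v_t$ for the anisotropic problem \eqref{PDE} with H\"older exponent at most $1/2$ was known.

\subsection{Weak Solution of the Singular PDE}

We use the Sobolev space notation of \cite{LSU}. The spatial gradient is $\nabla$, and $\|\cdot\|$ without a subscript is an $L_2$ norm. Put
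\[
A=\operatorname{diag}(a_1,\dots,a_d),\qquad g=f+\sum_i(b_iv)_{x_i}-\sum_ic_iv_{x_i}-rv .
\]

\begin{definition}
Let $1<q\le2$. A function $v\in L_2(0,T;\Wo_2^1(\Omega))\cap L_\infty(D)$ with $v_t\in L_q(D)$ is a \emph{$q$-solution} of \eqref{PDE} if there is a measurable $u$, with $u\in\beta(v)$ a.e., such that
\[
u_t-\dv(A\nabla v)=g\ \text{ in }L_2(0,T;W_2^{-1}(\Omega)),\qquad u(0)=\beta(\Phi).
\]
A $2$-solution is called a \emph{weak solution}.
\end{definition}

Under assumption \eqref{phi} below, $\beta(\Phi)$ is single-valued a.e., and weak solutions are exactly the $\Wo_2^{1,1}(D)\cap L_\infty(D)$ solutions of \cite[Definition 2]{AC}. We always take $v$ strongly and $u$ weakly continuous in time with values in $L_2(\Omega)$. By maximal monotonicity, $u(t)\in\beta(v(t))$ for every $t$. In particular $v(0)=\Phi$.

\subsection{Main Results}

Our standing assumptions are those of \cite{AC} without \eqref{ACtime}, with the compatibility condition $\Phi|_{\partial\Omega}=0$ made explicit:
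\begin{gather}
\Phi\in\Wo_2^1(\Omega)\cap L_\infty(\Omega),\qquad|\{x\in\Omega:\Phi(x)=v^j\}|=0,\quad j=1,\dots,m,\label{phi}\\
a_i,b_i,c_i\in W_\infty^{1,0}(D),\qquad r\in L_\infty(D),\qquad0<a_0\le a_i\le\Lambda .\label{coef}
\end{gather}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The counterexample concerns the two-phase model
\begin{equation}\label{model}
d\ge2,\qquad\beta(y)=y+H(y),\qquad\cL=\sum_{i=1}^da_i(t)\partial_{x_i}^2 .
\end{equation}
We measure the oscillation of its anisotropy by
\[
\kappa(h)=\inf_{0\le t\le T-h}\ \inf_{c\in\R}\ \frac1h\int_t^{t+h}\Big|\frac{a_1(s)}{a_2(s)}-c\Big|\,ds .
\]

\begin{theorem}\label{neg}
Let $\Omega,T,R$ be arbitrary, let $1<q\le2$, and assume \eqref{coef}, \eqref{model} and
\begin{equation}\label{rough}
\limsup_{h\to0}\ h^{-\frac{q-1}{2q}}\kappa(h)=\infty .
\end{equation}
Then there is $\Phi\in C^\infty(\overline\Omega)$ satisfying \eqref{phi} such that \eqref{PDE} has no $q$-solution for any $f\in\mathscr F^R$ with $f\ge0$ and $\nabla f\in L_1(D)$.
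\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge2$ and let $\omega$ be a modulus with $\limsup_{h\to0}h^{-1/4}\omega(h)=\infty$. There are a function $a(t)\ge1$ with $|a(t)-a(s)|\le\omega(|t-s|)$ and $\Phi\in C^\infty(\overline\Omega)$ satisfying \eqref{phi} such that \eqref{PDE}, \eqref{model} with
\[
a_1=a(t),\qquad a_2=\dots=a_d=1,\qquad f=0
\]
has no weak solution.
\end{corollary}

Thus the existence result \cite[Corollary 16]{AC} and the approximation result \cite[Theorem 15]{AC} become false if \eqref{ACtime} is replaced by H\"older continuity of any exponent below $1/4$. The next theorem shows that this exponent is sharp. Write $\Log s=\log(e+1/s)$.

\begin{theorem}\label{pos}
Assume \eqref{phi}, \eqref{coef} and
\begin{equation}\label{dini}
|a_i(x,t)-a_i(x,s)|\le\omega(|t-s|),\qquad\int_0^1\frac{\omega(h)}{h^{5/4}}(\Log h)^{1/4}\,dh<\infty
\end{equation}
for a modulus $\omega$, for instance $\omega(h)=Ch^\theta$ with $1/4<\theta\le1$. Then for each $f\in\mathscr F^R$ problem \eqref{PDE} has a unique weak solution, and
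\begin{equation}\label{est}
\|v\|_{L_\infty(D)}+\|v_t\|_{L_2(D)}+\esssup_{0<t<T}\|\nabla v(t)\|_{L_2(\Omega)}\le C
\end{equation}
uniformly in $f\in\mathscr F^R$. Problem $\mathcal I$ has an optimal control.
\end{theorem}

Neither of the conditions \eqref{ACtime}, \eqref{dini} implies the other. We do not settle the case $\omega(h)=Ch^{1/4}$, and we do not prove a finite-difference version of \eqref{est}.

Here is the heuristic reason for the exponent. Let a melting front cross an array of ice grains of size and spacing $\ell$. In a layer of thickness $\ell$ the second derivatives of $v$ have size $1/\ell$. If $a_1/a_2$ oscillates by $\ell^{2\theta}$ in the time $\ell^2$, then $|v_t|\sim\ell^{2\theta-1}$ in this layer, so $\|v_t\|^2\sim\ell^{4\theta-1}$. Theorem~\ref{lower} below gives a rigorous lower bound that needs no regularity of the free boundary.

Several tools are borrowed. The chain rule \eqref{chain} is that of Alt and Luckhaus \cite{AL}. Lemma~\ref{kato} is a comparison inequality of the type in \cite{Carrillo,BP}, and its perturbed test function is adapted from that literature. The upper estimate combines translations in cones, as in Savar\'e \cite{Savare2}, with the convexity argument that gives half a time derivative for evolution inequalities \cite{Savare1}. Lacunary coefficients are also used in \cite{Niebel}.

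\section{Preliminary Results}

Outside $\Omega$ we extend $v$ by zero and $u$ by a fixed element of $\beta(0)$. Space and time differences are written
\[
\delta_yw=w(\cdot+y,\cdot)-w,\qquad\delta^sw=w(\cdot,\cdot+s)-w .
\]
Let $v$ be a $q$-solution, let $\eta$ be continuous and piecewise linear, and put $E_\eta(u)=\int_0^u\eta(\beta^{-1}(\sigma))\,d\sigma$. If $\zeta$ is smooth and $\eta(v)\zeta$ vanishes on $S$, then
\begin{equation}\label{chain}
\int_{t_1}^{t_2}\langle u_t,\eta(v)\zeta\rangle\,dt=\Big[\int_\Omega E_\eta(u)\zeta\,dx\Big]_{t_1}^{t_2}-\int_{t_1}^{t_2}\!\!\int_\Omega E_\eta(u)\zeta_t\,dx\,dt .
\end{equation}
To see this, integrate by parts in $t$. Since $v_t=0$ a.e.\ on $\{v=v^j\}$, we have $u\,\partial_t\eta(v)=\partial_t\int_0^v\beta\eta'$. Finally, $u\eta(v)-\int_0^v\beta\eta'$ differs from $E_\eta(u)$ by a constant.

\begin{lemma}\label{basic}
Let $v$ be a $q$-solution with $f\in\mathscr F^R$. Then $u_t$ is a finite measure on $D$, $u\in C([0,T];L_1(\Omega))$, and
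\begin{equation}\label{basicest}
\|\nabla v\|+\|g\|\le C,\qquad\int_0^T\!\!\int_{\R^d}\delta_yu\,\delta_yv\,dx\,dt\le C|y|^2\Log|y|\quad(0<|y|\le1).
\end{equation}
The constant depends only on $\|v\|_{L_\infty}$, $\beta$, $D$, $R$ and the bounds in \eqref{coef}.
\end{lemma}

\emph{Proof.} We have $\|g\|\le C(1+\|\nabla v\|)$, so testing with $v$ gives the first estimate. Let $T_\delta$ be truncation at $\pm\delta$. Testing with $T_\delta(v-v^j)-T_\delta(-v^j)$, which is bounded by $2\delta$, gives
\begin{equation}\label{level}
\int_{\{|v-v^j|<\delta\}}|\nabla v|^2\,dx\,dt\le C\delta .
\end{equation}
Next take $\eta(\sigma)=(1-|\sigma-v^j|/\delta)^+$ and $\zeta\in C_c^\infty(D)$. By \eqref{chain} and \eqref{level},
\[
\Big|\int_DE_\eta(u)\zeta_t\Big|\le C\|\zeta\|_{L_\infty}+C\delta^{1/2}\|\nabla\zeta\| .
\]
As $\delta\to0$, $E_\eta(u)\to\chi_j:=\int_0^u1_{\beta(v^j)}(\sigma)\,d\sigma$. Hence $\partial_t\chi_j$ is a finite measure. So is $u_t$, because $u=\beta_0(v)+\sum_j\chi_j+\text{const}$. By weak continuity, $\|u(t_2)-u(t_1)\|_{L_1}\le|u_t|(\Omega\times(t_1,t_2))$, which gives continuity in $L_1$.

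Let $\Sigma_j$ be the set where $v^j$ lies in the closed interval with endpoints $v(x,t)$ and $v(x+y,t)$. Then
\[
\delta_yu\,\delta_yv\le C|\delta_yv|^2+\sum_j\nu_j|\delta_yv|1_{\Sigma_j}.
\]
The first term contributes at most $C|y|^2$ to the integral, and so does the set $\{|\delta_yv|\le|y|^2\}$. On $\Sigma_j\cap\{\delta/2<|\delta_yv|\le\delta\}$ we have $|\delta_yv|\le2\delta^{-1}|\delta_yT_\delta(v-v^j)|^2$. By \eqref{level}, this set also contributes at most $C|y|^2$. There are at most $C\Log|y|$ dyadic values of $\delta$ to consider.\hfill$\square$

\begin{lemma}\label{kato}
Let $O\subset\Omega$ be a Lipschitz domain and $O_T=O\times(0,T)$. Let $w\in L_2(0,T;W_2^1(O))$ with $w_t\in L_1(O_T)$. Let $z\in C([0,T];L_1(O))$ be bounded, with $z_t$ a finite measure. Suppose that $F\in L_2(O_T)$ and
\[
zw\ge0\ \text{ a.e.},\qquad z_t-\dv(A\nabla w)\le F\ \text{ in distributions}.
\]
Let $0\le\zeta\in C^\infty(\overline O)$, and suppose that $\zeta$ has compact support in $O$ or that $w^+$ vanishes on $\partial O\times(0,T)$. Then for $0\le t_1<t_2\le T$,
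\[
\Big[\int_Oz^+\zeta\,dx\Big]_{t_1}^{t_2}+\int_{t_1}^{t_2}\!\!\int_OA\nabla w^+\cdot\nabla\zeta\le\int_{t_1}^{t_2}\!\!\int_O\big(F1_{\{w>0\}}+F^+1_{\{w=0\}}\big)\zeta .
\]
\end{lemma}

\emph{Proof.} Choose a Borel representative of $w$ that is absolutely continuous in $t$ for each $x$. For a.e.\ $x$ the function $z(x,\cdot)$ has bounded variation, and $z_t$ is the integral over $x$ of the derivatives of these functions \cite[Section 3.11]{AFP}.

Take $0\le\alpha\in C_c^\infty(0,T)$ and $\xi\in C_c^\infty(O_T)$ with $0\le\xi\le1$. By density we may test the inequality with
\[
\psi_\delta=\min\{1,(w/\delta+\xi)^+\}\,\zeta\alpha .
\]
Integration by parts on each line $x=\text{const}$ gives $-\int z\,\partial_t\psi_\delta=\int\psi_\delta\,dz_t$. In $\int A\nabla w\cdot\nabla\psi_\delta$, the term in which the first factor of $\psi_\delta$ is differentiated is at least $-C\int_{\{|w|<\delta\}}|\nabla w|$, and this tends to zero with $\delta$. In the limit,
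\begin{equation}\label{kato1}
\int\big(1_{\{w>0\}}+\xi1_{\{w=0\}}\big)\zeta\alpha\,dz_t+\int\alpha A\nabla w^+\cdot\nabla\zeta\le\int\big(F1_{\{w>0\}}+F^+1_{\{w=0\}}\big)\zeta\alpha .
\end{equation}
By approximation in $L_1(|z_t|)$, this holds for every Borel function $\xi$ with values in $[0,1]$.

Since $|\partial_tz^+|\le|z_t|$ and $|z_t-\partial_tz^+|\le|z_t|$, we have $\partial_tz^+=\xi_0z_t$ with $0\le\xi_0\le1$. For a.e.\ $x$, we have $z^+=z$ a.e.\ on the open set $\{t:w(x,t)>0\}$, and $z^+=0$ a.e.\ on the open set $\{t:w(x,t)<0\}$. So we may take $\xi_0=1$ on $\{w>0\}$ and $\xi_0=0$ on $\{w<0\}$. With $\xi=\xi_0$, the first term of \eqref{kato1} is $-\int z^+\zeta\alpha'$. It remains to let $\alpha\to1_{(t_1,t_2)}$.\hfill$\square$

\medskip
The next lemma is the core of the counterexample. When the anisotropy oscillates, water around a grain of ice cannot be both warm and nearly stationary. Put
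\[
Q=(-\tfrac34,\tfrac34)^d,\qquad Q'=(-\tfrac23,\tfrac23)^d,\qquad\vartheta=|B_{1/8}| ,
\]
where $B_\rho$ is the ball of radius $\rho$ about $0$. Fix $0\le\phi\in C_c^\infty(Q')$ with $\sum_{\gamma\in\Z^d}\phi(\cdot-\gamma)=1$. Then $\int\phi=1$, and $\phi=1$ on $[-\frac13,\frac13]^d$.

\begin{lemma}\label{grain}
Let $d\ge2$ and $\cL_s=\sum a_i(s)\partial_{y_i}^2$, where $a_0\le a_i\le\Lambda$ and $\int_0^1|a_1/a_2-c|\,ds\ge\ep>0$ for all $c\in\R$. Let $W,W_s,F\in L_q(Q\times(0,1))$ with $W\ge0$. Suppose that the distribution $\cL_sW-W_s+F$ is nonnegative and vanishes for $|y|>1/4$, and that $w=W(\cdot,0)$ vanishes on a subset of $B_{1/4}$ of measure at least $\vartheta/4$. Then
\[
\|w\|_{L_1(Q')}\le CN/\ep,\qquad N=\|W_s\|_{L_q}+\|F\|_{L_q},\quad C=C(d,q,a_0,\Lambda).
\]
\end{lemma}

\emph{Proof.} Note that $\ep\le\Lambda/a_0$ and $\|W(\cdot,s)-w\|_{L_q(Q)}\le N$. For $\psi\in C_c^\infty(Q)$ put
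\[
\mu_s(\psi)=\int_Q\big(W\cL_s\psi-(W_s-F)\psi\big)\,dy .
\]
If $\psi=0$ near $\overline B_{1/4}$, then $\mu_s(\psi)=0$ for a.e.\ $s$. For every $\psi$,
\begin{equation}\label{freeze}
\int_0^1\Big|\mu_s(\psi)-\int_Qw\,\cL_s\psi\,dy\Big|\,ds\le CN\|\psi\|_{C^2}.
\end{equation}
The functional $\bar\mu=\int_0^1\mu_s\,ds$ is a nonnegative measure on $\overline B_{1/4}$. We first estimate its mass.

Let $\bar a_i=\int_0^1a_i\,ds$ and $P(y)=\bar a_2y_1^2-\bar a_1y_2^2$. Then $\cL_sP=2\bar a_2a_2(s)\big(a_1(s)/a_2(s)-\bar a_1/\bar a_2\big)$ does not depend on $y$. The constant coefficient operators
\[
\bar\cL=\int_0^1\cL_s\,ds,\qquad\cL'=\int_0^1\operatorname{sign}(\cL_sP)\,\cL_s\,ds
\]
satisfy $\bar\cL P=0$ and $\cL'P=\lambda$, where $2a_0^2\ep\le\lambda\le C$. Since they commute,
\[
\lambda\bar\cL\phi=\bar\cL\psi_1+\cL'\psi_2,\qquad\psi_1=\lambda\phi-\cL'(P\phi),\quad\psi_2=\bar\cL(P\phi).
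\]
Both $\psi_1$ and $\psi_2$ vanish near $\overline B_{1/4}$. Hence \eqref{freeze} gives $|\int w\bar\cL\psi_1|+|\int w\cL'\psi_2|\le CN$. Applying \eqref{freeze} also to $\phi$, we get
\[
\bar\mu(\overline B_{1/4})=\bar\mu(\phi)\le CN/\ep .
\]

In $Q$ we have
\[
\bar\cL w=\bar\mu+F_0+\sum_i\partial_{y_i}^2F_i,\qquad F_0=\int_0^1(W_s-F)\,ds,\quad F_i=\int_0^1a_i(s)\big(w-W(\cdot,s)\big)\,ds .
\]
The functions $F_0,\dots,F_d$ have $L_q$ norms at most $CN$. Extend them by zero, and let $w_1$ be the convolution of the right side with the fundamental solution of $\bar\cL$. Local integrability of that solution and the Calder\'on--Zygmund inequality give $\|w_1\|_{L_1(Q)}\le CN/\ep$.

The function $w_2=w-w_1$ solves $\bar\cL w_2=0$ in $Q$, and $w_2\ge-|w_1|$. By the mean value property on ellipsoids, $w_2\ge-CN/\ep$ on $(-0.7,0.7)^d$. On the zero set of $w$ we have $w_2=-w_1$, so $w_2\le CN/\ep$ at some point of $B_{1/4}$. Harnack's inequality for $w_2+CN/\ep$ now gives $|w_2|\le CN/\ep$ on $Q'$.\hfill$\square$

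\medskip
The last lemma serves the upper estimate. The function $\Theta(\ell)=\ell^{1/2}(\Log\ell)^{1/4}$ in it is increasing.

\begin{lemma}\label{tri}
Let $\omega$ be as in \eqref{dini}. Let $B$ be a Lipschitz symmetric matrix field on $\R^{d+1}$ with $|B|+|\nabla B|\le C_0$ and $|\delta^sB|\le\omega(|s|)$. Let $w\in W_2^1(\R^{d+1})$ satisfy, for all $s\in\R$ and $0<|y|\le1$,
\[
\|\nabla w\|+\|w_t\|\le X,\quad\|\delta^s\nabla w\|\le X|s|^{1/2},\quad\|\nabla w\|\le Y,\quad\|\delta_y\nabla w\|\le Y\Theta(|y|).
\]
Then $\big|\int B_t\nabla w\cdot\nabla w\,dx\,dt\big|\le CXY$ with $C=C(d,C_0,\omega)$.
\end{lemma}

\emph{Proof.} By mollification we may assume that all derivatives of $w$ are in $L_2$. Let $\varphi$ be a real even Schwartz function on $\R$ with $\hat\varphi=1$ on $[-1,1]$ and $\supp\hat\varphi\subset[-2,2]$. Put $h_k=2^{-k}$ and $\ell_k=h_k^{1/2}$. Let $B^k$ be the convolution of $B$ in $t$ with $h_k^{-1}\varphi(\cdot/h_k)$, and let $B_k=B^k-B^{k-1}$. Since $\omega(h|s|)\le(1+|s|)\omega(h)$,
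\[
|B_k|+h_k|\partial_tB_k|\le C\omega(h_k),\qquad|\nabla B^k|+|\partial_tB^0|\le C .
\]
Moreover $\partial_tB^k\to B_t$ weakly-$*$ in $L_\infty$. It is therefore enough to bound the partial sums of $\sum_{k\ge1}I_k$, where $I_k=\int\partial_tB_k\nabla w\cdot\nabla w$.

Fix $k$ and write $h=h_k$, $\ell=\ell_k$. Let $w^<$ be the mollification of $w$ in $x$ with radius $\ell$, and let $w^>=w-w^<$. Then
\[
\|\nabla w^>\|\le Y\Theta(\ell),\qquad\|\nabla^2w^<\|\le CY\Theta(\ell)/\ell,\qquad\|\nabla w^<_t\|\le CX/\ell .
\]
Expand $I_k$, and integrate by parts in the terms that contain $w^<$. This gives
\begin{equation}\label{Ik}
I_k=\int\partial_tB_k\nabla w^>\cdot\nabla w^>-2\int B_k\nabla w_t^<\cdot\nabla w^>+2\int\dv(B_k\nabla w^<)\,w_t .
\end{equation}
The field $\partial_tB_k$ is unchanged by convolution in $t$ with $h^{-1}\tilde\varphi(\cdot/h)$, where $\tilde\varphi$ is a fixed even Schwartz function of mean zero whose Fourier transform equals $1$ for $\frac12\le|\tau|\le2$. Move this convolution onto $\nabla w^>\otimes\nabla w^>$, and use
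\[
\|\delta^s(\nabla w^>\otimes\nabla w^>)\|_{L_1}\le4XY\Theta(\ell)|s|^{1/2}.
\]
It follows that the first term of \eqref{Ik} is bounded in absolute value by $CXY\omega(h)\Theta(\ell)/\ell$. The same bound holds for the second term, and for the part of the third in which $\nabla w^<$ is differentiated. In the remaining part write $\nabla w^<=\nabla w-\nabla w^>$. We obtain
\[
\Big|I_k-2\int(\dv B_k)\cdot\nabla w\;w_t\Big|\le CXY\Big(\frac{\omega(h_k)\Theta(\ell_k)}{\ell_k}+\Theta(\ell_k)\Big).
\]
The right side is summable by \eqref{dini}, since $\Theta(\ell_k)/\ell_k\le h_k^{-1/4}(\Log h_k)^{1/4}$. The subtracted integrals telescope, and their partial sums are bounded by $C\|\nabla w\|\,\|w_t\|$.\hfill$\square$

\section{Energy Estimates}

Fix a smooth nondecreasing function $G$ with $G=0$ on $(-\infty,1-\frac34\vartheta]$ and $G=1$ on $[1-\frac12\vartheta,\infty)$. Fix $T_0\in(0,T/2]$ with
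\begin{equation}\label{T0}
RT_0\max G'\le\tfrac12 .
\end{equation}
Cubes are open, with edges parallel to the axes, and $\lambda K$ denotes the concentric dilate of a cube $K$.

\begin{theorem}\label{lower}
(Lower Estimate for a Melting Array) Assume \eqref{model}, and let $K\subset\Omega$ be a cube. There are $\ell_K,C_K>0$, depending only on $K,q,a_0,\Lambda,T$, with the following property. Let $0<\ell\le\ell_K$, let $0\le f\in\mathscr F^R$ with $\nabla f\in L_1(D)$, and let $v$ be a $q$-solution such that:
\begin{enumerate}[(a)]
\item on $\frac34K$ the function $\Phi$ is $\ell\Z^d$-periodic, satisfies $|\Phi|\le\vartheta/4$, and is negative in the balls $\ell(\gamma+B_{1/8})$, $\gamma\in\Z^d$;
\item $v\ge-1$ in $K\times(0,T)$, and $u\ge1$ there outside the balls $\ell(\gamma+B_{1/4})$;
\item $u(\cdot,T_0)\ge1$ in $K$.
\end{enumerate}
Then, with all norms taken over $D$,
\[
\ell^{-\frac{q-1}q}\kappa(\ell^2)\le C_K\mathcal N^2,\qquad\mathcal N=1+\|v_t\|_{L_q}+\|f\|_{L_q}+\|\nabla v\|_{L_1}+\|\nabla f\|_{L_1}.
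\]
\end{theorem}

\emph{Proof.} We may assume $\kappa(\ell^2)>0$. Fix $\zeta\in C_c^\infty(\frac14K)$ with $0\le\zeta\le1$ and $\int\zeta>0$. Take $\ell_K$ less than $1/100$ of the side of $K$, and so small that $\ell_K^2\le T/2$ and
\[
V:=\sum_\gamma\ell^d\zeta(\ell\gamma)\ge\frac12\int\zeta\qquad\text{for }\ell\le\ell_K .
\]
Put $\phi_\gamma(x)=\phi(x/\ell-\gamma)$ and
\[
\rho_\gamma(t)=\ell^{-d}\int u(x,t)\phi_\gamma(x)\,dx,\qquad\psi_\gamma(t)=\zeta(\ell\gamma)G'(\rho_\gamma(t)),\qquad\psi=\sum_\gamma\psi_\gamma(t)\phi_\gamma(x).
\]
Let $Z(t)=\{\gamma:\psi_\gamma(t)\ne0\}$ and $\sigma_\gamma=\max_n|\psi_{\gamma+n}-\psi_\gamma|$. Here and below, $n$ ranges over $\{-1,0,1\}^d$.

\emph{Step 1: melting requires heat.} If $\ell\gamma\in\frac14K$, then $\rho_\gamma$ is Lipschitz and $\ell^d\rho_\gamma'=\int(v\cL\phi_\gamma+f\phi_\gamma)\,dx$. By (a) and (c), $\rho_\gamma(0)\le1-\frac34\vartheta$ and $\rho_\gamma(T_0)\ge1$. Therefore
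\[
V=\Big[\sum_\gamma\ell^d\zeta(\ell\gamma)G(\rho_\gamma)\Big]_0^{T_0}=\int_0^{T_0}\!\!\int(v\cL\psi+f\psi)\,dx\,dt .
\]
By \eqref{T0}, the term with $f$ is at most $V/2$. The function $\psi(\cdot,t)$ is constant on each ball $\ell(\gamma+B_{1/4})$, so $v\cL\psi=v^+\cL\psi$ by (b). Near $\supp\phi_\gamma$ we have $\psi=\psi_\gamma+\sum_n(\psi_{\gamma+n}-\psi_\gamma)\phi_{\gamma+n}$, so $|\cL\psi|\le C\ell^{-2}\sigma_\gamma$ there. Hence
\begin{equation}\label{heat}
\frac V2\le C\ell^{-2}\int_0^{T_0}\sum_{\gamma\in Z(t)}\sigma_\gamma(t)\int_{\ell(\gamma+Q')}v^+\,dx\,dt .
\end{equation}

\emph{Step 2: the cell averages have bounded variation.} Fix $\tilde\zeta\in C_c^\infty(\frac23K)$ with $0\le\tilde\zeta\le1$ and $\tilde\zeta=1$ on $\frac12K$. The coefficients do not depend on $x$, so Lemma~\ref{kato} applies in $\frac23K$ to $(z,w)=\pm(\delta_{\ell n}u,\delta_{\ell n}v)$. By (a), $z(0)=0$. Thus, for every $t$,
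\[
\int_{\frac12K}|\delta_{\ell n}u(x,t)|\,dx\le\int_0^T\!\!\int\big(|\delta_{\ell n}v||\cL\tilde\zeta|+|\delta_{\ell n}f|\tilde\zeta\big)\le C_K\mathcal N\ell .
\]
It follows that $\sum_{\ell\gamma\in\frac14K}\ell^d|\rho_{\gamma+n}-\rho_\gamma|\le C_K\mathcal N\ell$. We also have $\sigma_\gamma\le C$ and $\sigma_\gamma\le C_K\ell+C\sum_n|\rho_{\gamma+n}-\rho_\gamma|$. With $q'=q/(q-1)$, this gives
\begin{equation}\label{BV}
\sum_{\gamma\in Z(t)}\ell^d\sigma_\gamma(t)^{q'}\le C_K\mathcal N\ell .
\end{equation}

\emph{Step 3: cells that still contain ice.} Let $t\le T_0$ and $\gamma\in Z(t)$. On $Q\times(0,1)$ put
\[
W(y,s)=v^+(\ell\gamma+\ell y,\,t+\ell^2s),\qquad F(y,s)=\ell^2f(\ell\gamma+\ell y,\,t+\ell^2s).
\]
We check the hypotheses of Lemma~\ref{grain} with $\ep=\kappa(\ell^2)$. Since $(u-1)^+=v^+$ and $f\ge0$, Lemma~\ref{kato} with $(z,w)=(u-1,v)$ gives $\cL v^+-\partial_tv^++f\ge0$. Outside the closed balls, (b) implies $v\ge0$ and $u=v+1$, so equality holds there. The cube $Q$ meets only the ball centered at $0$. Finally, $1-u\le2$ in $K$, while $1-u\le0$ where $v>0$ and outside the balls. Since $G'(\rho_\gamma(t))\ne0$,
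\[
\vartheta/2\le1-\rho_\gamma(t)\le2\,\big|\{y\in B_{1/4}:W(y,0)=0\}\big| .
\]
Lemma~\ref{grain} therefore gives
\[
\int_{\ell(\gamma+Q')}v^+(x,t)\,dx\le\frac{C\ell^{d+2}}{\kappa(\ell^2)}N_\gamma(t),\qquad
N_\gamma(t)^q=\ell^{-d-2}\int_t^{t+\ell^2}\!\!\int_{\ell(\gamma+Q)}(|v_t|+|f|)^q .
\]
The cubes $\ell(\gamma+Q)$ have bounded overlap, so $\int_0^{T_0}\sum_{Z(t)}\ell^dN_\gamma^q\,dt\le C\mathcal N^q$. From \eqref{heat}, H\"older's inequality and \eqref{BV},
\[
\frac14\int\zeta\le\frac C{\kappa(\ell^2)}\int_0^{T_0}\sum_{\gamma\in Z(t)}\ell^d\sigma_\gamma N_\gamma\,dt\le\frac{C_K}{\kappa(\ell^2)}(\mathcal N\ell)^{1/q'}\mathcal N .
\]
Since $\mathcal N\ge1$, the theorem follows.\hfill$\square$

\begin{theorem}\label{upper}
(Upper $W_2^{1,1}$ Estimate) Suppose that the $a_i$ are defined on $\R^{d+1}$, satisfy \eqref{coef} and \eqref{dini} there, and are also Lipschitz in $t$. Then every weak solution with $f\in\mathscr F^R$ satisfies
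\[
\|v_t\|+\esssup_t\|\nabla v(t)\|\le C .
\]
The constant depends only on $\omega$, $\|\nabla\Phi\|$ and the quantities listed in Lemma~\ref{basic}. It does not depend on the Lipschitz constant of the $a_i$ in $t$.
\end{theorem}

\emph{Proof.} Let $p$ be $\nabla v$ extended by zero to $\R^{d+1}$. Since $\Omega$ is Lipschitz, $\overline\Omega$ is covered by finitely many open balls $U_\iota$ with the following property. There are $\zeta_\iota\in C_c^\infty(\R^d)$, with $0\le\zeta_\iota\le1$ and $\zeta_\iota=1$ near $\overline U_\iota$, and truncated open cones $\mathcal C_\iota\subset B_1$ with vertex $0$, such that
\[
x\in\supp\zeta_\iota\setminus\Omega,\quad y\in\mathcal C_\iota\quad\Longrightarrow\quad x+y\notin\Omega .
\]
Call a pair $(\zeta,y)$ admissible if it equals $(1,0)$, or if $\zeta=\zeta_\iota$ and $y\in\mathcal C_\iota$. For such a pair, $\zeta v(\cdot+y,t)\in\Wo_2^1(\Omega)$ for a.e.\ $t$ and for $t=0$. Define
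\[
M=1+\sup\frac1s\Big|\int_0^{T'}\!\!\int\zeta\,(\delta^sA)\,p\cdot p\,dx\,dt\Big| ,
\]
where the supremum is over $s>0$, $T'\le T$, and $\zeta$ equal to $1$ or to some $\zeta_\iota$. Lipschitz continuity in $t$ guarantees that $M<\infty$. We shall show that $M\le CM^{3/4}$.

\emph{Step 1: a convexity inequality.} For $u\in\beta(v)$ and $\tilde u\in\beta(\tilde v)$ put $\mathcal D(u,\tilde v)=\int_{\tilde u}^u(\beta^{-1}(\sigma)-\tilde v)\,d\sigma$. This does not depend on the choice of $\tilde u$, and
\[
\tfrac12\bar b\,(v-\tilde v)^2\le\mathcal D(u,\tilde v)\le(u-\tilde u)(v-\tilde v).
\]
Let $(\zeta,y)$ be admissible and $0<h<T$. Fix $t<T-h$ with $v(t)\in\Wo_2^1(\Omega)$, put $\tilde v=v(\cdot+y,t)$, and test the equation on $(t,t+h)$ with $\zeta(v-\tilde v)$. By \eqref{chain}, the time derivative contributes $[\int\zeta\mathcal D(u,\tilde v)\,dx]_t^{t+h}$. For the elliptic term we use
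\[
2A\nabla v\cdot\nabla(v-\tilde v)=A\nabla(v-\tilde v)\cdot\nabla(v-\tilde v)+A\nabla v\cdot\nabla v-A\nabla\tilde v\cdot\nabla\tilde v .
\]
Put $e(t)=\int\zeta Ap\cdot p\,(x,t)\,dx$. Since $\zeta A$ is Lipschitz in $x$, a translation of the variable of integration gives
\[
\int\zeta A(t+s)\nabla\tilde v\cdot\nabla\tilde v\,dx\le e(t)+\int\zeta(\delta^sA)p\cdot p\,(x,t)\,dx+C|y|\,\|p(t)\|^2 .
\]
With $\tilde g=|g|+C|p|$, we arrive at
\begin{multline}\label{star}
\bar b\int\zeta|v(t+h)-\tilde v|^2dx+a_0\int_0^h\!\!\int\zeta|p(t+s)-\nabla\tilde v|^2dx\,ds+\int_0^h\big(e(t+s)-e(t)\big)ds\\
\le2\int\delta_yu\,\delta_yv\,(x,t)\,dx+Ch|y|\,\|p(t)\|^2+\int_0^h\!\!\int\zeta(\delta^sA)p\cdot p\,(x,t)\,dx\,ds\\
+2\int_0^h\!\!\int\tilde g(t+s)\,|v(t+s)-\tilde v|\,dx\,ds .
\end{multline}
For $t=0$ and $(\zeta,y)=(1,0)$ we have $\|v(s)-\Phi\|\le s^{1/2}\|v_t\|$, and \eqref{star} yields
\begin{equation}\label{start}
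\int_0^h\|p(t)\|^2dt\le Ch(1+\|v_t\|).
\end{equation}
Now let $h<T'\le T$ and integrate \eqref{star} over $0<t<T'-h$. The third term on the left becomes
\[
\int_{T'-h}^{T'}(T'-t)e(t)\,dt-\int_0^h(h-t)e(t)\,dt .
\]
The last term on the right becomes at most $Ch(h\|v_t\|+|y|)$. Using \eqref{basicest}, \eqref{start} and the definition of $M$, we get
\begin{multline}\label{main}
\int_0^{T'-h}\!\!\int\zeta|\delta^hv-\delta_yv|^2+\int_0^h\!\!\int_0^{T'-h}\!\!\int\zeta|\delta^sp-\delta_yp|^2\,dx\,dt\,ds+\int_{T'-h}^{T'}(T'-t)e(t)\,dt\\
\le C\big(h^2(M+\|v_t\|)+h|y|+|y|^2\Log|y|\big).
\end{multline}
The last term is understood as zero for $y=0$.

\emph{Step 2: differences in time.} Take $(\zeta,y)=(1,0)$. Dividing \eqref{main} with $T'=T$ by $h^2$ and letting $h\to0$ gives $\|v_t\|^2\le C(M+\|v_t\|)$. Hence $\|v_t\|^2\le CM$. The third term of \eqref{main} then gives $\int_{T'-h}^{T'-h/2}\|p(t)\|^2dt\le ChM$. Summing this over $h,h/2,h/4,\dots$, we find $\int_{T'-h}^{T'}\|p(t)\|^2dt\le ChM$. Consequently
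\begin{equation}\label{byM}
\|v_t\|^2+\esssup_t\|p(t)\|^2\le CM .
\end{equation}
We can therefore add the intervals $(-h,0)$ and $(T-h,T)$ to the second term of \eqref{main}. For every admissible pair, with norms in $L_2(\R^{d+1})$,
\begin{equation}\label{whole}
\frac1h\int_0^h\|\zeta^{1/2}(\delta^sp-\delta_yp)\|^2ds\le C\big(hM+|y|+h^{-1}|y|^2\Log|y|\big).
\end{equation}
Average the inequality $\|\delta^hp\|\le\|\delta^sp\|+\|\delta^{h-s}p\|$ over $s\in(0,h)$, and use \eqref{whole} for the pair $(1,0)$. This gives
\begin{equation}\label{time}
\|\delta^hp\|^2\le CM|h| .
\end{equation}
For $|h|\ge T$ the same bound follows from \eqref{basicest}.

\emph{Step 3: differences in space.} For small $y\in\mathcal C_\iota$, choose $h=|y|(\Log|y|)^{1/2}M^{-1/2}$ in \eqref{whole}. Together with \eqref{time}, this gives
\[
\|\zeta_\iota^{1/2}\delta_yp\|\le CM^{1/4}\Theta(|y|).
\]
Any small $y\in\R^d$ equals $y_1-y_2$ with $y_1,y_2\in\mathcal C_\iota$ and $|y_1|+|y_2|\le C|y|$. Then $\delta_yp(x)=(\delta_{y_1}p-\delta_{y_2}p)(x-y_2)$, and $\zeta_\iota(x-y_2)=1$ for $x\in U_\iota$. Summing over $\iota$, we obtain
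\begin{equation}\label{space}
\|\delta_yp\|\le CM^{1/4}\Theta(|y|).
\end{equation}
The smallness required of $y$ depends only on $D$, so by \eqref{basicest} this holds for all $|y|\le1$.

\emph{Step 4: the bound for $M$.} Extend $v$ evenly across $t=0$ and $t=T$. Multiply the extension by a smooth function of $t$ that equals $1$ on $[0,T]$ and is supported in $(-T,2T)$, and call the result $w$. Then $\nabla w$ is this cutoff times the sum of $p$ and two reflections of $p$. By \eqref{basicest}, \eqref{byM}, \eqref{time} and \eqref{space}, $w$ satisfies the hypotheses of Lemma~\ref{tri} with $X=CM^{1/2}$ and $Y=CM^{1/4}$. Apply that lemma to
\[
B(x,t)=\frac{\zeta(x)}s\int_0^sA\big(x,\min\{t^+,T'\}+\tau\big)\,d\tau,\qquad B_t=\frac\zeta s\,(\delta^sA)\,1_{\{0<t<T'\}} .
\]
We get $M\le1+CM^{3/4}$. Hence $M\le C$, and \eqref{byM} completes the proof.\hfill$\square$

\section{Proofs of the Main Results}

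\emph{Proof of Theorem~\ref{neg}.} We place infinitely many arrays of grains in $\Omega$ and verify (b) and (c) of Theorem~\ref{lower} with two barriers. After a translation, $B_{4\varrho}\subset\Omega$ for some $\varrho>0$. Choose cubes $K_k$ shrinking to $0$ such that the cubes $2K_k$ are disjoint and lie in $B_{\varrho/2}$. By \eqref{rough}, there are $\ell_k\le\ell_{K_k}$ with
\begin{equation}\label{choice}
\ell_k^{-\frac{q-1}q}\kappa(\ell_k^2)\ge k\,C_{K_k}.
\end{equation}
The \emph{grains} are the balls $\ell_k(\gamma+B_{1/8})$ that meet $K_k$, for $k=1,2,\dots$. Their concentric doubles lie in the respective cubes $2K_k$ and are pairwise disjoint.

\emph{Step 1: a barrier that confines the ice.} Let $\alpha=(2\Lambda T)^{-1}\log2$. For a grain in the $k$-th array with center $\bar x$, consider the ball $|x-\bar x|<\rho(t)=\frac18\ell_ke^{2\alpha\Lambda t}$. For $t\le T$ it lies in the doubled grain. Put
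\[
u_1=v_1=-\alpha\big(\rho(t)^2-|x-\bar x|^2\big)\ \text{ in each such ball},\qquad u_1=1,\ v_1=0\ \text{ elsewhere}.
\]
Then $u_1\in\beta(v_1)$, $v_1$ is Lipschitz, and $u_1$ is bounded, nonincreasing in $t$, and continuous in $t$ with values in $L_1$. Inside the balls, $\partial_tv_1\le0\le\cL v_1$. On each sphere, with outer normal $\nu$, the distribution $\partial_tu_1-\cL v_1$ has surface density $-\rho'+2\alpha\rho A\nu\cdot\nu\le0$. Hence $\partial_tu_1-\cL v_1\le0$ in $D$.

\emph{Step 2: a barrier that melts the ice.} Let $\bar x(t)=2\varrho(1-t/T_0)^+e_1$, $y=x-\bar x(t)$ and $\sigma=(\varrho^2-|y|^2)^+$. Put $\Xi=C_1e^{-\lambda t}\sigma^3-1$. Then
\[
\Xi_t-\cL\Xi=C_1e^{-\lambda t}\sigma\big(-\lambda\sigma^2+6\sigma(y\cdot\bar x'+\operatorname{tr}A)-24Ay\cdot y\big).
\]
Where $\sigma>0$, the bracket is at most $-\lambda\sigma^2+C\sigma-24a_0\varrho^2$. Fix $\lambda$ so large that this is nonpositive. Then fix $C_1$ so large that $\Xi>0$ for $|y|\le\varrho/2$ and $t\le T$. The set $\{\Xi(\cdot,t)>0\}$ is a ball whose center and radius are Lipschitz in $t$, and $|\nabla\Xi|$ has a positive lower bound on $\{\Xi=0\}$. Put
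\[
v_2=\Xi+C_2\Xi^+,\qquad u_2=v_2+1_{\{\Xi>0\}}\in\beta(v_2).
\]
Off $\{\Xi=0\}$ we have $\partial_tu_2-\cL v_2\le0$. On $\{\Xi=0\}$ this distribution has surface density
\[
|\nabla\Xi|^{-1}\big(\Xi_t-C_2A\nabla\Xi\cdot\nabla\Xi\big),
\]
which is nonpositive once $C_2$ is large. So $\partial_tu_2-\cL v_2\le0$ in $D$. Moreover $u_2\ge-1$, $v_2=-1$ for $|y|\ge\varrho$, and $u_2(\cdot,T_0)\ge1$ on $B_{\varrho/2}$.

\emph{Step 3: the initial temperature.} Take $0\le\Phi_0\in C^\infty(\R^d)$ that is positive exactly on the open set $\Omega\setminus\overline{\bigcup_kK_k}$. Multiply it by a constant so that $\Phi_0>\max v_2(\cdot,0)$ on the ball $|x-\bar x(0)|\le\varrho$. Let $\Psi$ be smooth and $\Z^d$-periodic, equal to $|y|^2-1/64$ on $B_{1/8}$, and positive outside $\Z^d+\overline B_{1/8}$. Let $\xi_k\in C^\infty(\R^d)$ take values in $[0,1]$, be positive exactly on $K_k$, and equal $1$ on $\frac34K_k$. Define
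\[
\Phi=\Phi_0+\sum_k\Phi_k,\qquad\Phi_k(x)=\eta_k\,\xi_k(x)\Psi(x/\ell_k),
\]
where $\eta_k>0$ is so small that $\eta_k\le\alpha\ell_k^2$ and $\|\Phi_k\|_{C^k}\le2^{-k}\vartheta/4$.

Then $\Phi$ is smooth and vanishes outside $\Omega$. Its zero set in $\Omega$ lies in the union of the origin and countably many spheres and boundaries of cubes. So \eqref{phi} holds. Condition (a) of Theorem~\ref{lower} holds for each pair $(K_k,\ell_k)$. The bound $\eta_k\le\alpha\ell_k^2$ gives $\beta(\Phi)\ge u_1(0)$ a.e. The choice of $\Phi_0$ and the bound $\Phi\ge-1$ give $\beta(\Phi)\ge u_2(0)$ a.e.

\emph{Step 4: conclusion.} Suppose that $v$ is a $q$-solution for some $f$ as in the theorem. By Lemma~\ref{basic}, we may apply Lemma~\ref{kato} with $O=\Omega$, $\zeta=1$, $F=0$ and $(z,w)=(u_i-u,v_i-v)$ for $i=1,2$. It gives $u\ge u_1$ and $u\ge u_2$ at all times. Hence (b) and (c) hold for every $k$. Theorem~\ref{lower} and \eqref{choice} now give $k\le\mathcal N^2$ for all $k$. This is impossible, since $\mathcal N$ is finite and independent of $k$.\hfill$\square$

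\medskip
\emph{Proof of Corollary~\ref{cor}.} By the assumption on $\omega$, we can choose $h_k\downarrow0$ inductively so that $\ep_k=2^{-k}\omega(h_k)$ satisfies
\[
\ep_k\ge kh_k^{1/4},\qquad\ep_{k+1}\le\ep_k/32,\qquad h_k\sum_{j<k}\ep_j/h_j\le\ep_k/32 .
\]
Put $a(t)=1+\sum_{k\ge1}\ep_k\operatorname{dist}(t/h_k,\Z)$. By concavity of $\omega$, the $k$-th term has increments at most $\ep_k\min\{1,|t-s|/h_k\}\le2^{-k}\omega(|t-s|)$. So $a$ has modulus $\omega$.

Consider an interval of length $h_k$. On it, the mean distance of the $k$-th term from any constant is at least $\ep_k/8$. The sum of the earlier terms oscillates by at most $\ep_k/32$, and so does the sum of the later ones. Hence $\kappa(h_k)\ge\ep_k/16\ge kh_k^{1/4}/16$, and Theorem~\ref{neg} applies with $q=2$.\hfill$\square$

\medskip
For the positive result we use the following special case of the existence theorem of Abdulla and Cosgrove.

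\begin{proposition}[{\cite[Corollary 16]{AC}}]\label{exist}
Assume \eqref{phi} and \eqref{coef}, and let the $a_i$ be Lipschitz in $t$. For each $f\in L_\infty(D)$ there is a weak solution of \eqref{PDE} with
\[
\|v\|_{L_\infty(D)}\le e^{\lambda T}\max\{\|f\|_{L_\infty(D)},\|\Phi\|_{L_\infty(\Omega)}\},
\]
where $\lambda$ depends only on $\bar b$, $\|(b_i)_{x_i}\|_{L_\infty}$ and $\|r\|_{L_\infty}$.
\end{proposition}

\emph{Proof of Theorem~\ref{pos}.} Since $\Omega$ is Lipschitz, the $a_i$ are Lipschitz in $x$ with some constant $C$. Extend them to $x\in\R^d$ by
\[
\min\Big\{\Lambda,\ \inf_{x'\in\Omega}\big(a_i(x',t)+C|x-x'|\big)\Big\},
\]
continue them as constants in $t$ outside $[0,T]$, and mollify in $t$. We obtain coefficients $a_i^n$ that converge uniformly to $a_i$, are Lipschitz in $t$, and satisfy \eqref{coef} and \eqref{dini} uniformly in $n$. By Proposition~\ref{exist} and Theorem~\ref{upper}, there are corresponding solutions $v_n$ satisfying \eqref{est} uniformly in $n$ and $f\in\mathscr F^R$.

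Along a subsequence, $v_n\to v$ weakly in $W_2^{1,1}(D)$ and strongly in $L_2(D)$, and the enthalpies converge weakly in $L_2(D)$ to some $u$. Maximal monotonicity gives $u\in\beta(v)$. The equation and the initial condition are linear in $(u,v)$ and pass to the limit. So $v$ is a weak solution, and it satisfies \eqref{est}.

For uniqueness, let $w$ be the difference of two weak solutions and $z$ the difference of their enthalpies. Apply Lemma~\ref{kato} with $\zeta=1$ and $F=\sum_i(b_iw)_{x_i}-\sum_ic_iw_{x_i}-rw$, which vanishes a.e.\ on $\{w=0\}$. Since $\bar b\,w^+\le z^+$,
\[
\int_\Omega z^+(t)\,dx\le\int_0^t\!\!\int_\Omega\Big(\sum_i(c_i)_{x_i}-r\Big)w^+\le C\int_0^t\!\!\int_\Omega z^+ .
\]
Gronwall's inequality gives $z^+=0$. By symmetry $z=0$, and hence $w=0$.

Finally, let $f_n$ be a minimizing sequence for $\mathscr J$ that converges weakly in $L_2(D)$ to some $f\in\mathscr F^R$. By \eqref{est}, the limit argument above and uniqueness, the states $v(\cdot;f_n)$ converge to $v(\cdot;f)$ weakly in $W_2^{1,1}(D)$. The trace at $t=T$ is a compact map from $W_2^{1,1}(D)$ to $L_2(\Omega)$. Hence $\mathscr J(f_n)\to\mathscr J(f)$, and $f$ is optimal.\hfill$\square$

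\end{document}
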